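# ON THE LEAST CLUSTERABLE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lember constructed samples with a constant R-function, for which all cuts into two intervals have the same quadratic loss. We ask whether these are the samples in which an optimal k-partition explains the smallest share of the variance. We prove that any n real numbers, not all equal, can be divided into at most k ≥ 2 intervals explaining at least the share $\tanh\theta/\theta$, where $\theta=(3+\log(n-1))/(2(k-1))$. If $n/k\to\infty$, the smallest possible share and its complement are both given asymptotically by this formula with $\theta=\log(n/k)/(2(k-1))$. Lember's sample is exactly extremal for $k=2$ and asymptotically extremal when $\log k=o(\log n)$. In the latter range every asymptotically extremal sample is, after standardization, close to it in mean square.

**Key words:** quadratic loss function, optimal partitions, R-function, explained variance, systematic sampling.

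## 1. PRELIMINARIES

Let X be a random vector in $\Re^m$ with $EX=0$ and $0<\sigma^2=E\|X\|^2<\infty$. For a Borel partition S into at most k sets, $k\ge2$, put $a(S_i)=E(X|S_i)$. The loss function and the R-function are

$$W_k(S)=\sum_i\int_{S_i}\|x-a(S_i)\|^2dP,\qquad R_k(S)=\sum_i\|a(S_i)\|^2P(S_i).$$

Their sum is $\sigma^2$ (see [1]).

**Definition 1.1.** *Put $R_k^*=\sup_SR_k(S)$ and $W_k^*=\sigma^2-R_k^*$. The ratio $R_k^*/\sigma^2$ is called the explained share.*

**Definition 1.2.** *A sample of size n is the empirical distribution of n points with mean zero, not all equal. Ties are allowed. The supremum of $W_k^*/R_k^*$ over all samples of size n in $\Re^1$ is denoted by $M(n,k)$.*

Thus the smallest explained share on the line is $1/(1+M(n,k))$.

Lember [1] found that the distribution function $\frac12(1+t/\sqrt{1+t^2})$ has $R_2\equiv1$. This is a rescaled Student distribution with two degrees of freedom (see [2]). His Example 4.1 gives a finite counterpart, which for general n is the sample $z^{(n)}$ with the points

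$$z_i=\sqrt{(i-1)(n-i+1)}-\sqrt{i(n-i)},\qquad i=1,\dots,n. \tag{1.1}$$

No cut of this sample is better than any other. We ask whether it is also the hardest sample to divide into k groups, and how hard that is. The answer is expressed by the function

$$\Psi(z)=z\coth z-1=\sum_{j\ge1}\frac{2z^2}{z^2+\pi^2j^2},\qquad \frac1{1+\Psi(z)}=\frac{\tanh z}{z}.$$

We shall prove

$$M(n,k)\le\Psi\Big(\frac{3+\log(n-1)}{2(k-1)}\Big),\qquad M(n,k)\sim\Psi\Big(\frac{\log(n/k)}{2(k-1)}\Big)\quad\text{if } \frac nk\to\infty .$$

Orders of magnitude are known. Bollobás and Nikiforov [3, Lemma 3] approximated a vector with n nonnegative coordinates, with relative error ε, by one with at most $\lceil(2/\varepsilon)\log(2n/\varepsilon)\rceil$ distinct coordinates. Bhattacharya and Jaiswal [4, Lemmas 2 and 3] gave upper and lower bounds of order $\varepsilon^{-1}\log n$, for small ε, on the number of centres needed on the line. Both upper bounds use geometric grids. We use a different rule and obtain the exact constant for every $0<\varepsilon<1$, together with the extremal samples. For the shape of $R_2$ for a fixed distribution, see [5].

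The function $\Lambda(z)=\Psi(z)/z$ is increasing, and $\Lambda(z)/z$ decreases from $1/3$. Consequently $z'\sim z$ implies $\Psi(z')\sim\Psi(z)$, whether z is small or large.

## 2. THE SPACE $\Re^1$

Let F be the distribution function of X and $Q=F^{-1}$. For $p,q>0$ with $p+q\le1$, let $\mathcal F(p,q)$ consist of the centred nondegenerate distributions having a smallest value of mass at least p and a largest value of mass at least q. Every sample of size n belongs to $\mathcal F(1/n,1/n)$.

For $0<x<1$ put

$$\varphi(x)=\sqrt{x(1-x)},\qquad y=y(x)=\frac12\log\frac{x}{1-x},\qquad e_y(u)=\frac{1_{\{u>x\}}-(1-x)}{\varphi(x)} .$$

In $L^2(0,1)$ we have $\langle e_y,e_{y'}\rangle=e^{-|y-y'|}$. This is the change of variables that turns the standardized Brownian bridge into the Ornstein–Uhlenbeck process (see [6]). We identify a finite signed measure μ with the function $\int e_y\,d\mu(y)$, so that

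$$\langle\mu,\mu'\rangle=\iint e^{-|y-y'|}\,d\mu(y)\,d\mu'(y').$$

The function $\int e^{-|y-y'|}d\mu(y')$ is called the potential of μ. A measure with potential h equals $\frac12(h-h'')$.

Let $F\in\mathcal F(p,q)$, and let ν be the image of $\varphi(F(t))\,dt$ under $t\mapsto y(F(t))$. From $X=\int(1_{\{X>t\}}-1+F(t))\,dt$ we get

$$Q=\int e_y\,d\nu(y),\qquad\sigma^2=\|\nu\|^2 .$$

The measure ν is positive and is carried by the interval $I=[y(p),y(1-q)]$, whose length is

$$L=\frac12\log\frac{(1-p)(1-q)}{pq}. \tag{2.1}$$

Conversely, every nonzero finite positive measure on I arises in this way. The potential of ν is

$$r(y)=\langle Q,e_y\rangle=-\frac1{\varphi(x)}\int_0^xQ(u)\,du .$$

Hence $r^2$ is the R-function $R_2(x)$ of [1], written in the variable y.

**Lemma 2.1.** *We have $W_k^*=\inf\|\nu-\mu\|^2$, where μ runs over the signed measures carried by at most $k-1$ points. These points may be restricted to the support of ν.*

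*Proof.* Such a μ represents a function with at most k values $c_i$. Therefore $\|\nu-\mu\|^2\ge E\min_i(X-c_i)^2\ge W_k^*$.

Conversely, given S, round Q to the nearest of the numbers $a(S_i)$, breaking ties downwards. The result is a monotone step function with squared error at most $W_k(S)$. It has at most $k-1$ jumps, all at points of increase of Q. Subtracting its mean does not increase the error and gives the required μ. □

Let $A=\{y_1<\dots<y_N\}$ have the gaps $g_i=y_{i+1}-y_i$, and put $g_0=g_N=\infty$. The measure

$$\omega_A=\frac12\sum_{i=1}^N\Big(\tanh\frac{g_{i-1}}2+\tanh\frac{g_i}2\Big)\delta_{y_i}$$

has potential 1 on A. To see this, solve $h''=h$ between the points of A with boundary values 1, continue by decaying exponentials outside, and compute the jumps of $h'$. Thus

$$V(A):=\|\omega_A\|^2=1+\sum_{i=1}^{N-1}\tanh\frac{g_i}2. \tag{2.2}$$

If $B\subset A$, then $\omega_B$ is the orthogonal projection of $\omega_A$ onto the measures carried by B, because the two potentials agree on B. By Lemma 2.1, the distribution represented by $\omega_A$ has

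$$R_k^*=\max\{V(B):\ B\subset A,\ 1\le|B|\le k-1\}. \tag{2.3}$$

Similarly, let $\omega_I$ be half of Lebesgue measure on I together with a mass $1/2$ at each end of I. It has potential 1 on I, and

$$C:=\|\omega_I\|^2=1+L/2 .$$

For samples of size n the measure ν is carried by $A_1=\{y(i/n):1\le i\le n-1\}$, and $L=\log(n-1)$. The measure $\omega_{A_1}$ represents the sample (1.1). Its gaps satisfy

$$g_i\le\frac12\Big(\frac1i+\frac1{n-1-i}\Big). \tag{2.4}$$

Since $z-z^3/3\le\tanh z\le z$ and $\sum g_i^3\le\sum_{i\ge1}i^{-3}$, its variance $V_n=V(A_1)$ satisfies

$$0.94+\tfrac12\log(n-1)\le V_n\le1+\tfrac12\log(n-1).$$

The case $k=2$ needs only the Cauchy–Schwarz inequality. The uncentred form of the argument, with the coefficients $\sqrt i-\sqrt{i-1}$, is folklore.

**Proposition 2.1.** *Every sample of size n has $R_2^*\ge\sigma^2/V_n$. Equality holds exactly for the positive multiples of $z^{(n)}$.*

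*Proof.* Since $r^2\le R_2^*$, we have

$$\sigma^2=\int r\,d\nu\le\sqrt{R_2^*}\;\nu(A_1)=\sqrt{R_2^*}\;\langle\nu,\omega_{A_1}\rangle\le\sqrt{R_2^*}\;\sigma\sqrt{V_n}.$$

Equality forces ν to be proportional to $\omega_{A_1}$. For such ν equality holds by (2.3). □

## 3. BOUNDING THE R-FUNCTION BY SYSTEMATIC CUTTING

For general k we place the cutting points at equal increments of $\int\sqrt{F(1-F)}\,dt$, with a random start. The rule resembles the cumulative $\sqrt f$ rule of Dalenius and Hodges [7], but needs no density. It amounts to systematic sampling from ν (see [8]). Averaging over a family of polygons to identify an extremal curve goes back to Sas [9].

We first work on a circle. On $\Re/\ell\mathbb Z$ put

$$K_\ell(y)=\sum_{j\in\mathbb Z}e^{-|y+j\ell|}=\frac{\cosh(\ell/2-|y|)}{\sinh(\ell/2)},\qquad|y|\le\ell,$$

and $\|\mu\|_\ell^2=\iint K_\ell(y-y')\,d\mu\,d\mu$. The next lemma says that alternating charges have the largest energy when arranged periodically. Periodicity results of this type are known in the theory of competing interactions (see [10]). We give a direct proof by the device of Modica and Mortola [11].

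**Lemma 3.1.** *Let $u_1\le v_1\le u_2\le\dots\le u_N\le v_N\le u_1+\ell$. Put $\Delta=\ell/N$, $\alpha=N^{-1}\sum(v_j-u_j)$ and $\mu=\sum(\delta_{v_j}-\delta_{u_j})$. Then*

$$\|\mu\|_\ell^2\le2N\big(K_\Delta(0)-K_\Delta(\alpha)\big).$$

*Proof.* If α is 0 or Δ, both sides vanish. Otherwise put $\alpha_1=\alpha$, $\alpha_0=\Delta-\alpha$ and

$$c=K_\Delta(0)-K_\Delta(\alpha)=\frac2{\coth(\alpha_0/2)+\coth(\alpha_1/2)} .$$

For $i=0,1$ define

$$c_i=\frac c{\sinh(\alpha_i/2)},\qquad f_i(z)=\sqrt{c_i^2+z^2},\qquad\gamma_i=\frac{2f_i}{\max(2,f_0+f_1)} .$$

Then $0\le\gamma_i\le f_i$. Since $f_i(c)=c\coth(\alpha_i/2)$, we have $f_0(c)+f_1(c)=2$. Hence the function

$$\psi=2-\gamma_0-\gamma_1=(2-f_0-f_1)_+$$

is supported by $[-c,c]$. From $\int_{-c}^cf_i=cf_i(c)+c_i^2\alpha_i/2$ we get

$$\int\psi=2c-\tfrac12(c_0^2\alpha_0+c_1^2\alpha_1). \tag{3.1}$$

Let U be the union of the arcs $[u_j,v_j]$, and let $h=K_\ell*\mu$. The function h is Lipschitz on the circle and satisfies $h-h''=2\mu$. Therefore

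$$\|\mu\|_\ell^2=\int h\,d\mu=\int_Uh'=\frac12\int(h^2+h'^2),$$

and so

$$\|\mu\|_\ell^2=\int\Big(2\cdot1_Uh'-\frac12h'^2-\frac12h^2\Big). \tag{3.2}$$

For either sign and for $i=0,1$,

$$\pm\gamma_i(h)h'-\tfrac12h'^2\le\tfrac12\gamma_i(h)^2\le\tfrac12(c_i^2+h^2).$$

Thus the integrand in (3.2) is at most $\frac12c_1^2+(\gamma_0(h)+\psi(h))h'$ on U, and at most $\frac12c_0^2+\gamma_0(h)h'$ outside U. The integral of $\gamma_0(h)h'$ over the circle is zero. The integral of $\psi(h)h'$ over each of the N arcs is at most $\int\psi$. By (3.1),

$$\|\mu\|_\ell^2\le\frac N2(c_0^2\alpha_0+c_1^2\alpha_1)+N\int\psi=2Nc .\qquad\square$$

Let $\varrho=\langle\nu,\omega_I\rangle/(\sigma\sqrt C)\in(0,1]$. This is the correlation between Q and the quantile function represented by $\omega_I$.

**Theorem 3.1.** *Let $F\in\mathcal F(p,q)$ and $k\ge2$. Put $\theta=(L+3)/(2(k-1))$, with L given by (2.1). Then*

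$$\frac{W_k^*}{R_k^*}\le\frac{1+\varrho^2}2\,\Psi(\theta). \tag{3.3}$$

*In particular, $R_k^*\ge\sigma^2\tanh\theta/\theta$.*

*Proof.* Put $N=k-1$. Rescale X so that $\nu(I)=N$. The inner product is invariant under translations of y, so we may take $I=[0,L]$.

Let $Y:(0,N)\to I$ be a nondecreasing function carrying Lebesgue measure to ν. For $0<s<1$ put

$$\nu_s=\sum_{j=0}^{N-1}\delta_{Y(s+j)},\qquad D=\int_0^1\|\nu_s-\nu\|^2ds .$$

Since $\int_0^1\nu_s\,ds=\nu$, Lemma 2.1 gives, for every real λ,

$$W_k^*\le\int_0^1\|\nu-\lambda\nu_s\|^2ds=(1-\lambda)^2\sigma^2+\lambda^2D .$$

The choice $\lambda=\sigma^2/(\sigma^2+D)$ yields

$$W_k^*/R_k^*\le D/\sigma^2. \tag{3.4}$$

Now place I on the circle of length $\ell=L+3$, so that $\Delta=\ell/N=2\theta$. Let $D_\ell$ be defined as D, with the norm $\|\cdot\|_\ell$. For $s<s'$ the points of $\nu_s$ and $\nu_{s'}$ interlace. Lemma 3.1 applies with $\alpha=\bar Y(s')-\bar Y(s)$, where $\bar Y(s)=N^{-1}\sum_jY(s+j)$. Hence

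$$D_\ell=\frac12\iint\|\nu_s-\nu_{s'}\|_\ell^2\,ds\,ds'\le N\Big(K_\Delta(0)-\iint K_\Delta\big(\bar Y(s)-\bar Y(s')\big)\,ds\,ds'\Big).$$

The Fourier coefficients of $K_\Delta$ are $2\Delta/(\Delta^2+4\pi^2j^2)>0$. So the last double integral is at least the constant coefficient $2/\Delta=1/\theta$. As $K_\Delta(0)=\coth\theta$, we obtain

$$D_\ell\le N\Lambda(\theta). \tag{3.5}$$

We next return to the line. For $|y|\le L$ we have $K_\ell(y)=e^{-|y|}+2\cosh y/(e^\ell-1)$. Put

$$\xi(s)=\int e^{-y}d\nu_s,\qquad\eta(s)=\int e^{y-L}d\nu_s .$$

With s uniform on $(0,1)$, it follows that

$$D=D_\ell-\frac{2e^L}{e^\ell-1}\operatorname{cov}(\xi,\eta),\qquad\frac{2e^L}{e^\ell-1}\le\frac2{e^3-1}<\frac19. \tag{3.6}$$

By interlacing, each of ξ and η varies in an interval of length at most 1. Thus $-\operatorname{cov}(\xi,\eta)\le1/4$. Since both functions are nonnegative, we also have $-\operatorname{cov}(\xi,\eta)\le E\xi\,E\eta=r(0)r(L)$.

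Put $\theta_0=C/N=\theta-1/(2N)$ and $\epsilon=\|\nu-\omega_I/\theta_0\|$. Because $\langle\nu,\omega_I\rangle=N$, the measure $\omega_I/\theta_0$ is the projection of ν onto the multiples of $\omega_I$. Therefore

$$N/\theta_0=\varrho^2\sigma^2,\qquad\epsilon^2=(1-\varrho^2)\sigma^2,\qquad r\le1/\theta_0+\epsilon\ \text{ on } I. \tag{3.7}$$

Now (3.5) and (3.6) give

$$D\le N\Lambda(\theta)+\Gamma,\qquad\Gamma=\frac19\min\Big\{\frac14,\Big(\frac1{\theta_0}+\epsilon\Big)^2\Big\}.$$

We claim that $\Gamma\le Z/2$, where $Z=\Lambda(\theta)\big(1/(2\theta_0)+\theta\epsilon^2\big)$. Note that $\Lambda(2)>1/2$. If $\theta_0\le2$, then

$$Z\ge\frac{\Lambda(\theta_0)}{2\theta_0}\ge\frac{\Lambda(2)}4>\frac18,$$

whereas $\Gamma\le1/36$. If $\theta_0>2$, then

$$Z\ge\frac12\Big(\frac1{\theta_0^2}+\epsilon^2\Big)\ge\frac14\Big(\frac1{\theta_0}+\epsilon\Big)^2\ge\frac94\Gamma .$$

This proves the claim. Finally, $N+1/(2\theta_0)=N\theta/\theta_0$, so (3.7) gives

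$$D\le\Psi(\theta)\Big(\frac N{\theta_0}+\frac{\epsilon^2}2\Big)=\frac{1+\varrho^2}2\,\Psi(\theta)\,\sigma^2 .$$

Together with (3.4), this is (3.3). □

The number 3 in θ cannot be replaced by a number smaller than 2, as Proposition 2.1 shows for large n.

For a sample of size n, let $\varrho_n$ be the correlation between its ordered points and the points (1.1). Take $p=q=1/n$. Then $\varrho_n=\nu(I)/(\sigma\sqrt{V_n})\ge\varrho$, because $V_n\le C$. We obtain the following.

**Corollary 3.1.** *For all $n,k\ge2$, every sample of size n satisfies*

$$\frac{W_k^*}{R_k^*}\le\frac{1+\varrho_n^2}2\,\Psi\Big(\frac{3+\log(n-1)}{2(k-1)}\Big).$$

## 4. RESTORING THE LEAST CLUSTERABLE SAMPLES

For $1\le h\le n/2$ put

$$A_h=\{y(i/n):h\le i\le n-h\},\qquad L_h=\log\frac{n-h}h ,$$

so that $L_h$ is the diameter of $A_h$. Let $z^{(n,h)}$ be the sample represented by $\omega_{A_h}$. It is obtained from $z^{(n)}$ by replacing the h smallest points with their mean, and likewise the h largest.

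**Theorem 4.1.** *Let $k=k(n)\ge2$ and $H=\log(n/k)\to\infty$. Put $d=H/(2(k-1))$. Then $M(n,k)\sim\Psi(d)$. Consequently*

$$\inf\frac{R_k^*}{\sigma^2}\sim\frac{\tanh d}d,\qquad\sup\frac{W_k^*}{\sigma^2}\sim1-\frac{\tanh d}d,$$

*where the extrema are over samples of size n. The relation $W_k^*/R_k^*\sim M(n,k)$ holds for the samples $z^{(n,j)}$ with $j=\lceil kH\rceil$. If $\log k=o(\log n)$, it also holds for $z^{(n)}$.*

*Proof.* For the upper bound put $h=\lceil(k-1)/H\rceil$ and $N'=k-1-2(h-1)$. Then

$$N'\ge(k-1)(1-2/H),\qquad L_h\le H+\log(2H).$$

Given a sample, let $\nu'$ be the restriction of ν to $A_h$. The measure $\nu-\nu'$ has at most $2(h-1)$ atoms, and we reproduce these exactly in Lemma 2.1. We approximate $\nu'$ by $N'$ atoms, using Theorem 3.1 with $p=q=h/n$; if $\nu'=0$, nothing is needed. Since the kernel is positive, $\|\nu'\|\le\sigma$. Hence

$$W_k^*\le\Big(1-\frac{\tanh\theta'}{\theta'}\Big)\sigma^2,\qquad\theta'=\frac{L_h+3}{2N'}\le(1+o(1))d .$$

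Thus $M(n,k)\le\Psi(\theta')\le(1+o(1))\Psi(d)$.

For the lower bound put $j=\lceil kH\rceil$ and consider $z^{(n,h)}$, where $h=j$, or where $h=1$ and $\log k=o(\log n)$. In both cases $L_h\sim L_j\sim H$. Passing to subsequences, we may assume that k is constant or tends to infinity.

By (2.2), (2.3) and the concavity of tanh,

$$R_k^*\le\min\Big\{k-1,\ 1+(k-1)\tanh\frac{L_h}{2(k-1)}\Big\}.$$

If k is constant, then $d\to\infty$ and we use the first expression. If $k\to\infty$, then $(k-1)\tanh d\to\infty$ and we use the second. In either case

$$R_k^*\le(1+o(1))(k-1)\tanh d. \tag{4.1}$$

Next, $W_k^*=V(A_h)-V(B)$ for some $B\subset A_h$ with at most $k-1$ points. Adding the two end points of $A_j$ to B does not increase this difference. Split both sums (2.2) at these two points. The outer parts contribute nonnegative amounts, by the subadditivity of tanh. In the middle part the enlarged set has at most k gaps, of total length $L_j$, while by (2.4) the gaps of $A_j$ are at most $1/j$. Therefore

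$$W_k^*\ge\frac{L_j}2\Big(1-\frac1{12j^2}\Big)-k\tanh\frac{L_j}{2k}=\frac{L_j}2\Big(1-\frac{\tanh d'}{d'}-\frac1{12j^2}\Big),\qquad d'=\frac{L_j}{2k}.$$

If k is constant, both d and $d'$ tend to infinity. If $k\to\infty$, then $d'\sim d$. Thus $1-\tanh d'/d'\sim1-\tanh d/d$. The last quantity is at least $\frac15\min(1,d^2)$, and $d\ge H/(2k)$, so the term $1/(12j^2)$ is negligible. We get

$$W_k^*\ge(1-o(1))(k-1)(d-\tanh d).$$

Dividing by (4.1) gives $W_k^*/R_k^*\ge(1-o(1))\Psi(d)$. □

Near the extreme, the single ratio $W_k^*/R_k^*$ restores the whole sample approximately.

**Corollary 4.1.** *Let $n\to\infty$ and $\log k=o(\log n)$. Suppose that the samples $x_1\le\dots\le x_n$, with variances $\sigma^2$, satisfy $W_k^*/R_k^*\sim M(n,k)$. Then*

$$\frac1n\sum_{i=1}^n\Big(\frac{x_i}\sigma-\frac{z_i}{\sqrt{V_n}}\Big)^2\to0 .$$

*Proof.* By Theorem 4.1, the value of Ψ in Corollary 3.1 is asymptotic to $M(n,k)$. Hence $\varrho_n\to1$. The displayed sum equals $2(1-\varrho_n)$. □

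**Corollary 4.2.** *Let $0<\varepsilon<1$, and define $\theta_\varepsilon>0$ by $1-\tanh\theta_\varepsilon/\theta_\varepsilon=\varepsilon^2$. Let $k(n,\varepsilon)$ be the least k for which all samples of size n have $W_k^*\le\varepsilon^2\sigma^2$. Then*

$$k(n,\varepsilon)\le1+\Big\lceil\frac{3+\log(n-1)}{2\theta_\varepsilon}\Big\rceil\le1+\Big\lceil\frac{3+\log(n-1)}{\sqrt{12}\,\varepsilon}\Big\rceil .$$

*For fixed ε and $n\to\infty$ we have $k(n,\varepsilon)\sim(\log n)/(2\theta_\varepsilon)$.*

*Proof.* The inequalities follow from Corollary 3.1 and $\varepsilon^2\le\Psi(\theta_\varepsilon)\le\theta_\varepsilon^2/3$. If $k=\lceil c\log n\rceil$ with $0<c<1/(2\theta_\varepsilon)$, then $d\to1/(2c)>\theta_\varepsilon$. By Theorem 4.1, such a k is insufficient for large n. □

For $k\ge3$ the sample $z^{(n)}$ need not be exactly extremal. When $n=4$ and $k=3$, it has $W_3^*/\sigma^2\approx0.023$, whereas an arithmetic progression has $0.1$. We do not determine $M(n,k)$ exactly for $k\ge3$.

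**Example 4.1.** Let $n=10^6$, so that $V_n\approx7.903$. Corollary 3.1 bounds the explained share of every sample from below. By (2.3), the explained share of $z^{(n)}$ is at most $\big(1+(k-2)\tanh\frac{L_1}{2(k-2)}\big)/V_n$ for $k\ge3$.

| k | 4 | 8 | 16 |
|---|---|---|---|
| every sample, at least | 0.354 | 0.694 | 0.906 |
| the sample $z^{(n)}$, at most | 0.380 | 0.748 | 0.937 |

Thus any million numbers can be divided into sixteen intervals explaining 90% of the variance, and 94% cannot be guaranteed.

## 5. THE SPACE $\Re^m$

When the number of groups is small, the same samples give the sharp constant in higher dimensions.

**Proposition 5.1.** *Let $n\ge2m$, $n'=\lfloor n/m\rfloor$ and $\theta=(3+\log(n-1))/(2(k-1))$. Over samples of size n in $\Re^m$,*

$$\frac1m\,\frac{\tanh\theta}\theta\le\inf\frac{R_k^*}{\sigma^2}\le\frac{k-1}{mV_{n'}} .$$

*If $k=o(\log n)$ and $\log m=o(\log n)$, both bounds are asymptotic to $2(k-1)/(m\log n)$.*

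*Proof.* Some coordinate has variance at least $\sigma^2/m$. Partitioning by that coordinate and applying Corollary 3.1 gives the lower bound.

For the upper bound, place a copy of $z^{(n')}$ on each coordinate axis and put the remaining points at the origin. Then $n\sigma^2=mn'V_{n'}$. By (1.1), the sum of any s points of $z^{(n')}$ has square at most $s(n'-s)$.

Suppose that a cell contains $s_i$ points of the ith copy, and put $s=\sum s_i$. If $s>0$, its contribution to $nR_k$ is at most

$$\frac1s\sum_{i=1}^ms_i(n'-s_i)\le n'-\frac sm .$$

If $s=0$, its contribution is zero and the final bound still holds. The numbers s of the cells add up to $mn'$, so $nR_k^*\le(k-1)n'$. This proves the upper bound. The last assertion follows from $V_{n'}=\frac12\log n'+O(1)$. □
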